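\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem*{Prob}{Problem statement}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\q}{\mathfrak q}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\fa}{f_{\rm a}}
\newcommand{\fm}{f_{\rm m}}
\newcommand{\ga}{g_{\rm a}}
\newcommand{\gm}{g_{\rm m}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\title[Optimal filters for inseparable faults]{Estimation of Inseparable Faults in Dynamical Systems: Optimal Filters and Sharp Performance Bounds}
\author{Claude}
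\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of an additive and a multiplicative fault that enter a linear differential-algebraic system through the same channel. Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani bounded the error in estimating the fault average over the last $n$ samples. The coefficients of their bound grow with the time since the fault began. For the same noise-free model, we give a filter whose error is at most an explicit gain times the standard deviation of the faults over the last $n$ samples. It requires only a residual generator with nonzero steady-state gain and a filtered regressor that is not constant on the window. On every measurement record, no causal filter has a smaller gain. We then suppose that the regressor is a bounded feedback signal plus a small random binary dither, whose current value the faults cannot anticipate. A second filter then has root-mean-square gain $\kappa/\sqrt n$, up to lower-order and start-up terms, for arbitrarily varying faults. The constant $\kappa$ is explicit, does not depend on the plant, and is optimal over all filters and all causal inputs with the same range. Without randomization, the best gain for inputs in that range is at least $\kappa$.
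\end{abstract}

\maketitle

\section{Introduction}

Model-based diagnosis starts from a residual, a filtered version of the measurements from which unknown states and disturbances have been eliminated \cite{CW,NF}. Linear filters can tell faults apart when the faults enter through different channels. The bias $\fa$ and the loss of effectiveness $\fm$ of one actuator share a channel, so every residual sees only the combination $\fa+E\fm$, where $E$ is a known regressor. Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani \cite{PAWM} separated such faults by moving-horizon regression and gave an explicit error bound for time-varying faults. Related later work treats parameter-varying plants \cite{LPV}, model uncertainty and noise \cite{Robust}, input design for multiplicative faults \cite{GMK}, and microgrids \cite{Grid}. As far as we know, none of it determines the best possible bound for time-varying inseparable faults.

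Two other lines of work are relevant. Optimal recovery finds the best estimate of a vector that lies near a known subspace \cite{MPPY,BCD}, and minimax estimation of this kind has been developed for differential-algebraic equations \cite{Zhuk}. Randomized inputs allow regression parameters to be estimated under almost arbitrary noise \cite{GP,Gran}, and they underlie the estimation of average effects in time-series experiments \cite{BS}. In our setting both coefficients may vary arbitrarily, the input may be generated in closed loop, and the faults are seen through dynamics that need not have a stable inverse.

\begin{Prob}
Find the smallest gain $\gamma$ for which a causal filter estimates the average of $f=[\fa,\fm]\tr$ over the last $n$ samples with error at most $\gamma$ times the standard deviation of $f$ over those samples. Construct a filter that attains it, and determine how far randomizing the regressor can lower it.
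\end{Prob}

\noindent\textbf{Our contributions:} We work with the model of \cite{PAWM} and improve its main result, \cite[Theorem~3.7]{PAWM}, as follows.
\begin{enumerate}[label=(\roman*)]
\item We construct a finite-memory residual that carries all the information the measurements hold about the faults in a window (Lemma~\ref{lem:res}). A weighted regression on it attains the smallest possible gain on every measurement record (Theorem~\ref{thm:I}).
\item For bounded regressors that satisfy the excitation hypothesis of \cite{PAWM}, this gives a bound with no transient term and no growth in time (Corollary~\ref{cor:I}). Constant faults are recovered exactly in finite time.
\item For a dithered regressor and faults that cannot anticipate the dither, we obtain the mean-square bound with leading gain $\kappa/\sqrt n$ (Theorem~\ref{thm:II}). It holds in closed loop, and the fault channel may have zeros on or outside the unit circle, other than at $1$. The constant $\kappa$ is optimal in causal experiments (Theorem~\ref{thm:low}).
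\end{enumerate}

Once Lemma~\ref{lem:res} is available, the matrix computation behind Theorem~\ref{thm:I} is a version of the one-space problem of \cite{MPPY,BCD}. Its weights are those of random-coefficient regression \cite{HH}. The second filter borrows the correction step of augmented inverse-probability weighting \cite{RRZ}, the comb filters of repetitive control \cite{HYON}, and the idea from \cite{PAWM} of passing the regressor through the fault dynamics.

Section~\ref{sec:prob} describes the model. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:case} compares the filters on an example.

\medskip\noindent\textbf{Notation.}
Time runs over $\N=\{0,1,\dots\}$ and $\q[x](t)=x(t+1)$. The norm $\|\cdot\|$ is Euclidean, $\overline\lambda$ denotes the largest eigenvalue, and $\|X\|_{L^2}=(\Ex\|X\|^2)^{1/2}$. At time $k$, the \emph{window} is $I=\{k-n+1,\dots,k\}$ and $\mathbf x_n=[x(k),\dots,x(k-n+1)]\tr$. For scalar or vector signals,
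\[
\mu_n[x]=\frac1n\sum_{t\in I}x(t),\qquad V_n^2[x]=\frac1n\sum_{t\in I}\|x(t)-\mu_n[x]\|^2 .
\]
We omit the argument $k$ when it is clear. The degree of a polynomial row is the largest degree of its entries, and $\deg0=-\infty$.

\section{Problem description and outline of the proposed approach}\label{sec:prob}

\subsection{Model description}
Consider the differential-algebraic equation (DAE)
\begin{equation}\label{eq:DAE}
H(\q)[x]+L(\q)[z]+F(\q)[\delta]=0,\qquad \delta=\fa+E(z)\fm .
\end{equation}
Here $H,L$ are real polynomial matrices and $F$ is a real polynomial column. The signal $x$ is unknown, $z$ is measured, the faults are scalar, and $E$ is a known scalar function. We write $E(t)$ for $E(z(t))$ and $\varphi=[1,E]\tr$, so that $\delta=\varphi\tr f$. A \emph{trajectory} is a triple $(x,z,f)$ satisfying \eqref{eq:DAE} on $\N$. Its \emph{record} at time $k$ is $(z(0),\dots,z(k))$. A \emph{causal filter} is any map from records to estimates $\widehat f(k)\in\R^2$.

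Let $\mathcal N$ be the set of polynomial rows $N$ with $NH=0$.

\begin{As}[Steady-state detectability]\label{as:det}
Some $N\in\mathcal N$ satisfies $N(1)F(1)\ne0$.
\end{As}

The unit steady-state gain design of \cite[Lemma~3.1]{PAWM} requires this condition, and we assume it throughout. The polynomials $NF$, $N\in\mathcal N$, form a nonzero ideal of $\R[\q]$. Write its generator as $\q^{j}b(\q)$ with $b(0)\neq0$ and $b(1)=1$. Let $\ell$ be the least nonnegative integer such that some $N\in\mathcal N$ with $NF\ne0$ has $\deg NL\le\deg NF+\ell$. Thus $b$ carries the zeros of the fault channel and $\ell$ is its delay. Set
\begin{equation}\label{eq:T}
\nu=\deg b+\ell,\qquad \T=\q^{-\nu}b(\q)=\sum_{i=\ell}^{\nu}\tau_i\q^{-i},\qquad \T(1)=1 .
\end{equation}

\subsection{Current approach and open challenges}\label{sec:current}
The filter of \cite{PAWM} uses a residual $a^{-1}NL[z]$, where $N\in\mathcal N$, the polynomial $a$ is stable, and $\deg a\ge\deg NL$. The transfer function $\T_0=-NF/a$ from $\delta$ to this residual is proper, with $\T_0(1)=1$. The residual is regressed on $1$ and $e_0=\T_0[E]$ by ordinary least squares. For distinct real poles with dominant pole $p$, and a fault starting at time $k_0$, Theorem~3.7 of \cite{PAWM} states that
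\begin{equation}\label{eq:old}
\|\widehat f-\mu_n[f]\|\le\frac1{V_n[e_0]}\Big(\beta_0|p|^{k-k_0}+\beta_1V_{k-k_0}[\fa]+\beta_2V_{k-k_0}[\fm]+\beta_3\Big).
\end{equation}
The coefficient $\beta_1$ is proportional to $\sqrt{k-k_0}$, and $\beta_2$ contains a term proportional to $k-k_0$. So \eqref{eq:old} diverges for bounded faults that keep varying. It also comes with no quantitative lower bound, and it does not tend to zero for such faults as the horizon grows.

\subsection{Outline of the proposed approach}
We first replace $\T_0$ by the finite impulse response $\T$. We then weight the regression by the covariance that fault variations would induce in the residual. This is optimal in the worst case. The worst fault, however, is chosen as a function of the current regressor. The following assumption, used only where stated, excludes that.

\begin{As}[Dither]\label{as:dither}
There are a filtration $(\F_t)_{t\ge-1}$ and constants $M\ge0$, $0<\sigma\le1$ such that
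\[
E(t)=\bar E(t)+\sigma\xi(t),\qquad |\bar E(t)|\le M,\qquad \xi(t)\in\{-1,1\},\qquad \Ex[\xi(t)\mid\F_{t-1}]=0 .
\]
The variable $\xi(t)$ is $\F_t$-measurable. Both $\bar E(t)$ and $f(t)$ are $\F_{t-1}$-measurable, and $f(t)$ is square integrable. The filter has access to $\bar E$ and $\xi$.
\end{As}

For an actuator, $\bar E$ is the controller output and $\sigma\xi$ is a probing signal. The fault may be any deterministic signal, or an intrusion that reacts to all earlier inputs. Under this assumption we correlate the residual with $\xi$, after subtracting a running prediction of the faults.

\section{Estimation Filter Design: Main Results}\label{sec:main}

\subsection{Fault detection: a complete residual generator}
For $n>\nu$, let $B\in\R^{(n-\nu)\times n}$ be the Toeplitz matrix defined by
\[
B\mathbf x_n=\big[\T[x](k),\dots,\T[x](k-n+\nu+1)\big]\tr .
\]
It has full row rank because $\tau_\ell\neq0$.

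\begin{Lem}[Complete residual]\label{lem:res}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There are $N\in\mathcal N$ and an integer $t_*\ge\nu$ with $NF=-\q^{t_*}\T$ and $\deg NL\le t_*$. Hence $r(t)=(NL[z])(t-t_*)$ is causal, and $r(t)=\T[\delta](t)$ for all $t\ge t_*$ on every trajectory.
\item Let $k\ge n-1$ and $B\mathbf d=0$. There are signals on $\N$ with $H[x']+L[z']+F[\delta']=0$, $z'(t)=0$ for $t\le k$, and $\boldsymbol\delta'_n=\mathbf d$.
\end{enumerate}
\end{Lem}

Part (ii) says that a change of $\delta$ in the window that this residual misses can be hidden from all measurements up to time $k$.

\subsection{Fault isolation: weighted regression}
Fix $S=\diag(s_{\rm a},s_{\rm m})\succ0$, which sets the relative scale of the two faults, and put
\[
V_n^S[f]=\big(V_n^2[\fa]/s_{\rm a}+V_n^2[\fm]/s_{\rm m}\big)^{1/2}.
\]

\begin{Def}[Weighted regression operator]\label{def:I}
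With $e=\T[E]$, let
\[
X=[\one,\ \mathbf e_{n-\nu}],\qquad \Sigma=B\,\diag\big(s_{\rm a}+s_{\rm m}E^2(t)\big)_{t=k,\dots,k-n+1}B\tr,\qquad G=\tfrac1nX\tr\Sigma^{-1}X .
\]
If $V_{n-\nu}[e]\ne0$, then $G$ is invertible and we define
\begin{equation}\label{eq:filterI}
\widehat f=\tfrac1nG^{-1}X\tr\Sigma^{-1}\mathbf r_{n-\nu},\qquad \gamma_n=\sqrt{\overline\lambda(G^{-1}-S)} .
\end{equation}
Otherwise we set $\gamma_n=\infty$.
\end{Def}

\begin{Thm}[Performance bound: (I) arbitrary regressor]\label{thm:I}
Let Assumption~\ref{as:det} hold, $n>\nu$ and $k\ge n+t_*$.
\begin{enumerate}[label=(\roman*)]
\item On every trajectory with $V_{n-\nu}[e]\ne0$, the filter \eqref{eq:filterI} satisfies
\begin{equation}\label{eq:I}
\|\widehat f-\mu_n[f]\|\le\gamma_n\,V_n^S[f].
\end{equation}
\item Fix the record at time $k$ of any trajectory. Suppose some causal filter and some finite $c_0,\gamma\ge0$ satisfy $\|\widehat f-\mu_n[f]\|\le c_0+\gamma V_n^S[f]$ on all trajectories with this record. Then $V_{n-\nu}[e]\neq0$ and $\gamma\ge\gamma_n$.
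\end{enumerate}
\end{Thm}

The gain $\gamma_n$ is computed from the data, and \eqref{eq:I} involves neither initial states nor the time of onset. When $b=1$ and $S$ is the identity, $G$ is $(n-\ell)/n$ times an average of the projections $\varphi\varphi\tr/\|\varphi\|^2$. Its eigenvalues are $\frac{n-\ell}{2n}(1\pm\rho)$, which gives
\begin{equation}\label{eq:closed}
\gamma_n^2=\frac{2n}{(n-\ell)(1-\rho)}-1,\qquad \rho=\left|\mu_{n-\ell}\Big[\frac{1+\mathrm iE}{1-\mathrm iE}\Big](k-\ell)\right| .
\end{equation}
In this case the exact measure of excitation is the circular variance $1-\rho$.

Part (ii) also covers bounds with separate coefficients. Suppose a filter guarantees the error $c_0+\alpha_{\rm a}V_n[\fa]+\alpha_{\rm m}V_n[\fm]$ on a record, with $\alpha_{\rm a},\alpha_{\rm m}>0$. Given $v_{\rm a},v_{\rm m}>0$, take $S=\diag(v_{\rm a}/\alpha_{\rm a},v_{\rm m}/\alpha_{\rm m})$. The Cauchy--Schwarz inequality and (ii) give $\gamma_n^2\le\alpha_{\rm a}v_{\rm a}+\alpha_{\rm m}v_{\rm m}$. So \eqref{eq:filterI} has error at most $\alpha_{\rm a}v_{\rm a}+\alpha_{\rm m}v_{\rm m}$ whenever $V_n[\fa]\le v_{\rm a}$ and $V_n[\fm]\le v_{\rm m}$.

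The hypothesis of \eqref{eq:old} concerns $e_0$, which has infinite memory. A slightly longer window accounts for this.

\begin{Cor}[Time-uniform bound]\label{cor:I}
Let $|E(t)|\le M$ for all $t$, and let $e_0=\T_0[E]$ be as in Section~\ref{sec:current}, with arbitrary stable poles. There is a constant $C$, depending only on the plant, $M$, and the pre-filter $\T_0$ with its initial state, such that the following holds. If
\[
V_n[e_0](k)\ge v>0,\qquad n'\ge n+C\log(2+1/v),\qquad k\ge n'+t_*,
\]
then the filter \eqref{eq:filterI} with horizon $n'$ and identity $S$ is defined and satisfies
\begin{equation}\label{eq:cor}
\|\widehat f-\mu_n[f]\|\le\frac Cv\sqrt{\frac{n'}n}\;V_{n'}[f].
\end{equation}
In particular, $\widehat f=f(k)$ if the faults are constant over the last $n'$ samples.
\end{Cor}

The bound \eqref{eq:cor} has the same target and the same inverse dependence on excitation as \eqref{eq:old}. The transient term and all dependence on $k-k_0$ are gone.

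\subsection{Pre-filter: dither demodulation}
We now work under Assumption~\ref{as:dither}. All signals are extended by zero to $t<0$, and $r(t)=0$ for $t<t_*$.

Let $\zeta_1,\dots,\zeta_{d_+}$ be the zeros of $b$ outside the unit circle and $\omega_1,\dots,\omega_{d_0}$ those on it, with multiplicity. Put $\omega_0=1$. Let $h_0$ be the least positive integer with $|\zeta_j|^{h_0}\ge n$ for all $j$, and define
\begin{gather*}
P=\prod_{j=1}^{d_+}\big(1-(\q/\zeta_j)^{h_0}\big),\qquad h=\deg P+\ell+1=O(\log n),\qquad \eta=\sqrt{h/n},\\
K=\prod_{j=0}^{d_0}\frac{1-(\omega_j/\q)^h}{1-(1-\eta)(\omega_j/\q)^h},\qquad \Lambda=1-K,\qquad W=KP/\T .
\end{gather*}
These transfer functions have real coefficients. For $\eta<1$, the filter $\Lambda$ is stable and has delay at least $h$. The product $KP$ cancels all zeros of $b$ on or outside the unit circle, so $\q^{-(h-1)}W$ is proper and stable.

\begin{Def}[Demodulating filter]\label{def:II}
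Define the prediction $\theta$, the correction $\psi$ and the estimate $\widehat f$ by
\begin{subequations}\label{eq:filterII}
\begin{gather}
\theta=\Lambda[\theta+\psi],\qquad \psi=\frac\xi\sigma\Big(W[r]-KP[E\theta]+\Lambda[\bar E\psi]\Big),\label{eq:loop}\\
\widehat f(k)=\mu_n[\widetilde f\,](k-h),\qquad \widetilde f=\begin{bmatrix}r-\T[E\theta+\bar E\psi]\\ \T[\theta+\psi]\end{bmatrix}.
\end{gather}
\end{subequations}
\end{Def}

The value $\psi(t)$ needs $r,E,\theta$ up to time $t+h-1$, and these values of $\theta$ need $\psi$ only up to time $t-1$. By induction, $\psi(t)$ is available at time $t+h-1$ and $\theta(t)$ at time $t-1$. The filter is therefore causal.

To state the bound, fix $k$ and set
\begin{equation}\label{eq:kappa}
\kappa=\chi+\sqrt{1+\chi^2},\quad \chi=\frac{1+M^2-\sigma^2}{2\sigma},\qquad
\|x\|_*=\sup_{t\le k}\,\exp\Big(-\frac{k-t}n\Big)\|x(t)\|_{L^2}.
\end{equation}
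Let $D=\|f-\mu_n[f](k)\|_*$ be the discounted deviation of the faults from their current average. Let $w=r-\T[\delta]$ be the start-up error, which vanishes for $t\ge t_*$.

\begin{Thm}[Performance bound: (II) dithered regressor]\label{thm:II}
Let Assumptions~\ref{as:det} and~\ref{as:dither} hold. There are $n_0$ and $C$, depending only on the plant, $M$ and $\sigma$, such that for all $n\ge n_0$ and $k\ge n$ the filter \eqref{eq:filterII} satisfies
\begin{equation}\label{eq:II}
\big\|\widehat f-\mu_n[f]\big\|_{L^2}\le\frac{\kappa}{\sqrt n}\,\big\|V_n[f]\big\|_{L^2}+C\,\frac{(\log n)^{1/4}}{n^{3/4}}\,D+C_n\|w\|_* .
\end{equation}
The constant $C_n$ may also depend on $n$, but not on $k$ or on the signals.
\end{Thm}

The last term decays like $\exp(-k/n)$, and it is zero if the fault starts at or after $t_*$. The zeros and the delay of the plant do not enter the leading term.

\begin{Cor}[Bounded and constant faults]\label{cor:II}
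In Theorem~\ref{thm:II}, let $f(t)=0$ for $t<k_0$, where $k_0\ge t_*$.
\begin{enumerate}[label=(\roman*)]
\item If $\|f(t)\|\le f_{\max}$ for all $t$, the left side of \eqref{eq:II} is at most $\big(\kappa+2C(n^{-1}\log n)^{1/4}\big)f_{\max}/\sqrt n$ for all $k\ge n$.
\item If $f(t)=\bar f\in\R^2$ for $t\ge k_0$, it is at most $C\|\bar f\|\exp(-(k-k_0)/n)$ for all $k\ge k_0+n$.
\end{enumerate}
\end{Cor}
\begin{proof}
In both cases $w=0$. In (i), $V_n[f]\le f_{\max}$ and $D\le2f_{\max}$. In (ii), $V_n[f]=0$ and $D\le\|\bar f\|\exp(-(k-k_0)/n)$.
\end{proof}

To discuss optimality we must say how the data are generated. A \emph{causal experiment} produces a trajectory from a fault signal and a random element $\Xi$, which collects the initial state, the disturbances and any randomization. We require $z(t)$ to be a measurable function of $(\Xi,\delta(0),\dots,\delta(t))$, and $E(t)$ a measurable function of $(\Xi,\delta(0),\dots,\delta(t-1))$. A strictly proper state-space plant with $E(z)=u$, under any randomized output feedback, is an example.

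\begin{Thm}[Lower bounds]\label{thm:low}
Let $n>\nu$, $k\ge n+t_*$, $M\ge0$ and $0<\sigma\le1$.
\begin{enumerate}[label=(\roman*)]
\item On every record with $|E(t)-M|\le\sigma$ for $t\in I$, the optimal gain for identity $S$ satisfies $\gamma_n\ge\kappa$.
\item Consider a causal experiment in which $|E(t)-M|\le\sigma$ always holds. There is a Gaussian fault, independent of $\Xi$ and zero outside $I$, with $\|V_n[f]\|_{L^2}\le1$ and $D\le\sqrt2$, such that every measurable estimator based on $\Xi$ and the record satisfies
\[
\big\|\widehat f-\mu_n[f]\big\|_{L^2}\ge\frac{\kappa}{\sqrt{n+\kappa^2}} .
\]
\end{enumerate}
\end{Thm}

Take $E=M+\sigma\xi$ with independent fair signs $\xi$. Then the fault in (ii) satisfies Assumption~\ref{as:dither} and has $w=0$. Hence no filter satisfies \eqref{eq:II} for all large $n$ with a smaller constant in place of $\kappa$, even with an arbitrary remainder $o(n^{-1/2})D$. No other input policy with the same range does better. By (i), a prescribed input with that range has worst-case gain at least $\kappa$, which is $\sqrt n$ times larger.

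\begin{Rem}[Residual noise]
The proof of Theorem~\ref{thm:II} uses only that $w$ is adapted and square integrable, so $w$ may include noise in the residual. If $\mathbf r_{n-\nu}$ in \eqref{eq:filterI} carries an error $\mathbf w$, add $\epsilon>0$ to the diagonal of $\Sigma$. Then \eqref{eq:I} holds with the resulting $\gamma_n$ and with $\|\mathbf w\|^2/(n\epsilon)$ added to $(V_n^S[f])^2$; see Section~\ref{sec:pfI}. We claim optimality only for the noise-free model \eqref{eq:DAE}.
\end{Rem}

\begin{Rem}[Computational complexity]
For a fixed plant, $\Sigma$ has fixed bandwidth, so \eqref{eq:filterI} costs $O(n)$ operations per sample. The filter \eqref{eq:filterII} consists of linear blocks of order $O(h)$ and a moving sum, so it costs $O(\log n)$ operations per sample.
\end{Rem}

\section{Technical Preliminaries and Proofs of Main Results}\label{sec:proofs}

Throughout, $C$ denotes constants with the dependence allowed in the statement being proved. Their value may change from line to line.

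\subsection{Proofs of the residual and comb filter lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
(i) Choose $N_0\in\mathcal N$ with $N_0F=-\q^jb$. By the definition of $\ell$, there is $N_1\in\mathcal N$ with $N_1F=-c\,\q^jb$ for a polynomial $c\ne0$, and with $\deg N_1L\le\deg c+j+\nu$. For $i\ge\deg c$, divide $\q^i=uc+v$ with $\deg v<\deg c$, and put $N=uN_1+vN_0$. Then $N\in\mathcal N$, $NF=-\q^{i+j}b$, and
\[
\deg NL\le\max\{i+j+\nu,\ \deg c+\deg N_0L\}.
\]
For large $i$ the maximum is $t_*:=i+j+\nu$, and $NF=-\q^{t_*}\T$. Applying $N$ to \eqref{eq:DAE} gives $NL[z]=\q^{t_*}\T[\delta]$.

(ii) Insert the prescribed values of $z'$ and $\delta'$ into the linear DAE. This gives a system of linear equations in the remaining values, each involving finitely many unknowns. Such a system is solvable provided that every finite combination that eliminates all unknowns has zero right side. Indeed, the right sides then define a linear functional on the span of the left sides. Any linear extension of it to all finite linear forms assigns values to the unknowns.

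A finite combination of the equations has the form $(NH[x']+NL[z']+NF[\delta'])(0)=0$ for a polynomial row $N$. It eliminates all unknowns exactly when $NH=0$, $\deg NL\le k$, and $NF$ contains only monomials $\q^t$ with $t\in I$. We must show that $NF[\delta'](0)=0$, and we may assume $NF\ne0$.

We have $\deg NF\le k-\ell$. This is clear for $\ell=0$, and for $\ell\ge1$ the minimality of $\ell$ gives $\deg NL\ge\deg NF+\ell$. Also, $NF$ is divisible by the coprime polynomials $\q^{k-n+1}$ and $b$. Hence $NF=\q^{k-n+1+\nu}c\,\T$ for a polynomial $c$ with $\deg c\le n-\nu-1$. So $NF[\delta'](0)$ is a linear combination of the entries of $B\mathbf d=0$.
\end{proof}

\begin{Lem}[Comb filter bounds]\label{lem:comb}
For large $n$, the expansion $\Lambda=\sum_{j\ge h}\lambda_j\q^{-j}$ satisfies, for all $u\ge0$,
\[
\sup_{|\q|=1}|K|\le1+C\eta,\qquad \sum_j\lambda_j^2\exp(2j/n)\le C\eta,\qquad \sum_{j\ge u}|\lambda_j|\exp(j/n)\le C\exp\Big(-\frac{\eta u}{4h}\Big).
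\]
Moreover, $W=\sum_{j>-h}W_j\q^{-j}$ with $\sum_j|W_j|\exp(j/n)<\infty$.
\end{Lem}

\begin{proof}
Take $n$ so large that $\eta\le1/4$. Each factor of $K$ has the form
\[
\frac{1-y}{1-(1-\eta)y}=1-\eta\sum_{i\ge1}(1-\eta)^{i-1}y^i,\qquad y=(\omega_j/\q)^h .
\]
On $|y|=1$ its modulus is at most $2/(2-\eta)$, which gives the first bound.

The $i$th coefficient of the series is at most $2\eta\exp(-\eta i)$ in modulus. A product of $s\le d_0+1$ such series therefore has $i$th coefficient at most $(2\eta)^si^{s-1}\exp(-\eta i)\le C\eta\exp(-\eta i/2)$. Thus $\lambda_j=0$ unless $j=hi$ with $i\ge1$. Since $h/n=\eta^2\le\eta/4$,
\[
|\lambda_{hi}|\exp(hi/n)\le C\eta\exp(-\eta i/4).
\]
Summing geometric series gives the second and third bounds.

Each pole of $W$ is either a zero of $b$ inside the unit circle or has modulus $(1-\eta)^{1/h}\le\exp(-1/(\eta n))$. For large $n$ all poles have modulus less than $\exp(-1/n)$. Finally, $W$ grows like $\q^{\deg P+\ell}=\q^{h-1}$ at infinity.
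\end{proof}

\subsection{Proofs for arbitrary regressors}\label{sec:pfI}
Call a signal $g:I\to\R^2$ \emph{invisible} if $B$ annihilates the vector $(\varphi\tr(t)g(t))_{t=k,\dots,k-n+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:I}]
Stack the vectors $S^{-1/2}f(t)$, $t\in I$, into $\mathbf f\in\R^{2n}$, and stack $n$ copies of $S^{-1/2}$ into $U\in\R^{2n\times2}$. Let $A$ be $B$ times the block diagonal matrix with blocks $\varphi\tr(t)S^{1/2}$. By Lemma~\ref{lem:res}(i) and $\T(1)=1$,
\[
\mathbf r_{n-\nu}=A\mathbf f,\qquad X=AU,\qquad\Sigma=AA\tr .
\]
Moreover,
\[
U\tr U=nS^{-1},\qquad \mu_n[f]=\tfrac1nSU\tr\mathbf f,\qquad \|\mathbf f-U\mu_n[f]\|=\sqrt n\,V_n^S[f].
\]
The matrix $\Pi=A\tr\Sigma^{-1}A$ is an orthogonal projection, and $nG=U\tr\Pi U$.

(i) We have $\widehat f-\mu_n[f]=R\mathbf f$, where $R=\frac1n(G^{-1}U\tr\Pi-SU\tr)$. The identities above give
\[
RU=0,\qquad nRR\tr=G^{-1}-S-S+S=G^{-1}-S .
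\]
Therefore $\|R\mathbf f\|=\|R(\mathbf f-U\mu_n[f])\|\le\gamma_nV_n^S[f]$. For the noisy variant, append to $A$ the identity matrix times $\sqrt\epsilon$, to $U$ zero rows, and to $\mathbf f$ the vector $\mathbf w/\sqrt\epsilon$. The computation is then the same.

(ii) We first show that
\begin{equation}\label{eq:dual}
\gamma_n=\inf\big\{\gamma\ge0:\ \|\mu_n[g]\|\le\gamma V_n^S[g]\ \text{ for all invisible }g\big\},
\end{equation}
where $\inf\emptyset=\infty$. If $V_{n-\nu}[e]=0$, then $Xc=0$ for some $c\neq0$. The constant signal $g=c$ is invisible, so both sides are infinite.

Now let $V_{n-\nu}[e]\ne0$. An invisible $g$ has $A\mathbf g=0$, hence $R\mathbf g=-\mu_n[g]$ and $\|\mu_n[g]\|\le\gamma_nV_n^S[g]$. For the reverse inequality, let $c$ be a unit eigenvector of $G^{-1}-S$ with eigenvalue $\gamma_n^2$. Define $g$ by $\mathbf g=UG^{-1}c-\Pi UG^{-1}c$. Then $A\mathbf g=0$, and
\[
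\mu_n[g]=(G^{-1}-S)c=\gamma_n^2c,\qquad \mathbf g-U\mu_n[g]=-nR\tr c .
\]
So $\|\mu_n[g]\|=\gamma_n^2$ and $V_n^S[g]=\gamma_n$. This proves \eqref{eq:dual}.

Let $(x,z,f)$ be a trajectory with the given record, and let $g$ be invisible. Lemma~\ref{lem:res}(ii) gives $(x',z',\delta')$ with $\delta'=\varphi\tr g$ on $I$. For $s>0$ define
\[
f^s(t)=\begin{cases}f(t)+sg(t),&t\in I,\\ [\delta(t)+s\delta'(t),\ 0]\tr,&t\notin I.\end{cases}
\]
Since $z'=0$ up to time $k$, the triple $(x+sx',z+sz',f^s)$ is a trajectory with the same record. The estimate $\widehat f$ is thus the same for all $s$, and
\[
\|\widehat f-\mu_n[f]-s\mu_n[g]\|\le c_0+\gamma V_n^S[f]+s\gamma V_n^S[g].
\]
Dividing by $s$ and letting $s\to\infty$ gives $\|\mu_n[g]\|\le\gamma V_n^S[g]$. Now \eqref{eq:dual} yields $\gamma\ge\gamma_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:I}]
The polynomial $b$ divides the numerator of $\T_0$. The relative degree of $\T_0$ is at least $\ell$: for $\ell\ge1$ we have $\deg a\ge\deg NL\ge\deg NF+\ell$, and for $\ell=0$ this is properness. Hence $\T_0=\mathcal U\T$ with $\mathcal U$ proper and stable, and $\mathcal U(1)=1$.

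Let $i=n'-n-\nu$, which is nonnegative for large $C$. Let $\mathcal U_i$ be the truncation of the impulse response of $\mathcal U$ to lags $0,\dots,i$. By stability and boundedness of $E$, there is $p_0\in(0,1)$ such that at each of the last $n$ times $t$,
\[
|e_0(t)-\mathcal U_i\T[E](t)|+|1-\mathcal U_i(1)|\le Cp_0^{\,i}.
\]
This includes the effect of the initial state, because $t\ge i$.

Let $g$ be invisible for the horizon $n'$, and put $c=\mu_{n'}[g]$. At the last $n$ times we have $\mathcal U_i\T[\varphi\tr g]=0$, so $\mathcal U_i\T[\varphi\tr c]=\mathcal U_i\T[\varphi\tr(c-g)]$ there. Young's convolution inequality gives
\[
\big\|[\one,\ (\mathbf e_0)_n]\,c\big\|\le C\sqrt{n'}\,V_{n'}[g]+C\sqrt n\,p_0^{\,i}\|c\| .
\]
The Gram matrix of $[\one,(\mathbf e_0)_n]/\sqrt n$ has determinant $V_n^2[e_0]\ge v^2$ and trace at most $C$. So the left side is at least $\sqrt n\,v\|c\|/C$. The lower bound on $n'$ lets us absorb the last term into the left side. By \eqref{eq:dual}, $\gamma_{n'}\le(C/v)\sqrt{n'/n}$.

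Finally, $\|\mu_{n'}[f]-\mu_n[f]\|\le\sqrt{n'/n}\,V_{n'}[f]$ by Cauchy--Schwarz, and $v\le C$ because $e_0$ is bounded. Theorem~\ref{thm:I}(i) now gives \eqref{eq:cor}.
\end{proof}

\subsection{Proofs for dithered regressors}

\begin{proof}[Proof of Theorem~\ref{thm:II}]
\emph{Step 1: error dynamics.} Define $g=[\ga,\gm]\tr$ and $\varepsilon=[\varepsilon_{\rm a},\varepsilon_{\rm m}]\tr$ by
\[
\gm=\fm-\theta,\qquad\varepsilon_{\rm m}=\psi-\gm,\qquad\varepsilon_{\rm a}=E\gm-\bar E\psi,\qquad\ga=K[\fa]-\Lambda[\varepsilon_{\rm a}].
\]
Then $\theta+\psi=\fm+\varepsilon_{\rm m}$ and $\delta-E\theta-\bar E\psi=\fa+\varepsilon_{\rm a}$. Together with $\theta=\Lambda[\theta+\psi]$ and $r=\T[\delta]+w$, this gives
\begin{equation}\label{eq:g}
g=K[f]-\Lambda[\varepsilon],\qquad\widetilde f=\T[f+\varepsilon]+[w,0]\tr .
\end{equation}
Put $\Delta=(P-1)K[\fa+E\gm]+W[w]$. Since $W\T=KP$, the bracket in \eqref{eq:loop} equals
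\[
K[\fa+E\gm]+\Lambda[\bar E\psi]+\Delta=K[\fa]+E\gm-\Lambda[\varepsilon_{\rm a}]+\Delta=\ga+E\gm+\Delta .
\]
Using $\xi^2=1$, we find $\varepsilon_{\rm m}=\frac\xi\sigma(\ga+\bar E\gm+\Delta)$. Also $\varepsilon_{\rm a}=\sigma\xi\gm-\bar E\varepsilon_{\rm m}$. Thus
\[
\varepsilon=\varepsilon^0+\varepsilon^1,\qquad \varepsilon^0=\xi Jg,\qquad\varepsilon^1=\xi J\begin{bmatrix}\Delta\\0\end{bmatrix},\qquad J=\frac1\sigma\begin{bmatrix}-\bar E&\sigma^2-\bar E^2\\1&\bar E\end{bmatrix}.
\]
For $t<0$ this holds trivially, since $\varepsilon$ and $\xi$ vanish there.

The matrix $J$ has determinant $-1$, and its squared Frobenius norm is $2+(1+\bar E^2-\sigma^2)^2/\sigma^2$. Its singular values therefore have product $1$ and difference $(1+\bar E^2-\sigma^2)/\sigma\in[0,2\chi]$. Hence $\|J\|\le\kappa$.

By the induction after Definition~\ref{def:II}, all signals are square integrable and $\varepsilon(t)$ is $\F_{t+h-1}$-measurable. Since $\Lambda$ has delay at least $h$, \eqref{eq:g} shows that $g(t)$ is $\F_{t-1}$-measurable. So $\varepsilon^0$ is a martingale difference sequence, with
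\begin{equation}\label{eq:mds}
\|\varepsilon^0(t)\|_{L^2}\le\kappa\|g(t)\|_{L^2}.
\end{equation}

\emph{Step 2: a small-gain estimate.} Let $c=\mu_n[f](k)$, viewed as a random signal that is constant on $\mathbb Z$. Since $K(1)=0$, we have $K[f]=K[f-c]$. Lemma~\ref{lem:comb} gives $\|K[x]\|_*+\|\Lambda[x]\|_*\le C\|x\|_*$ for every signal $x$. We use no measurability property of $c$ relative to the filtration.

Only the values $\varepsilon(t)$ with $t\le k-h$ affect $\widehat f(k)$ and $g$ up to time $k$. We may therefore set $\varepsilon^1(t)=0$ for $t>k-h$. For $t\le k-h$, the value $\Delta(t)$ involves signals only up to time $k$. The coefficients of $P-1$ have total modulus at most $(1+1/n)^{d_+}-1\le C/n$, and they multiply nonnegative powers of $\q$. By Lemma~\ref{lem:comb},
\[
\|\varepsilon^1\|_*\le\frac Cn\big(D'+\|g\|_*\big),\qquad\text{where}\quad D'=D+n\sum_j|W_j|\exp(j/n)\,\|w\|_* .
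\]
Orthogonality of martingale differences, \eqref{eq:mds} and Lemma~\ref{lem:comb} give $\|\Lambda[\varepsilon^0]\|_*\le C\sqrt\eta\,\|g\|_*$. Since $1/n\le\sqrt\eta$, equation \eqref{eq:g} yields
\[
\|g\|_*\le CD'+C\sqrt\eta\,\|g\|_* .
\]
The norm $\|g\|_*$ is finite because $g(t)=0$ for $t<0$, and $\eta\to0$ as $n\to\infty$. So for $n\ge n_0$,
\begin{equation}\label{eq:sg}
\|g\|_*\le CD',\qquad\|\varepsilon^1\|_*\le CD'/n,\qquad\|\Lambda[\varepsilon]\|_*\le C\sqrt\eta\,D' .
\end{equation}

\emph{Step 3: the prediction error on the window.} Write $\|x\|_I^2=\frac1n\sum_{t\in I}\Ex\|x(t)\|^2$. Then $\|x\|_I\le3\|x\|_*$, and $\|f-c\|_I=\|V_n[f]\|_{L^2}\le3D$. For $t\le k$, split $f-c=f^{\rm in}+f^{\rm old}$ into its parts on $I$ and before $I$. Parseval's identity, applied to each sample path, gives
\[
\|K[f^{\rm in}]\|_I\le(1+C\eta)\|V_n[f]\|_{L^2}.
\]
At time $t=k-n+u$ with $1\le u\le n$, only lags $j\ge u$ reach $f^{\rm old}$. By Lemma~\ref{lem:comb},
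\[
\|K[f^{\rm old}](t)\|_{L^2}\le CD\exp\Big(-\frac{\eta u}{4h}\Big),\qquad\text{so}\qquad\|K[f^{\rm old}]\|_I^2\le\frac{Ch}{\eta n}D^2=C\eta D^2 .
\]
Combining these bounds with \eqref{eq:g} and \eqref{eq:sg}, we obtain
\begin{equation}\label{eq:gI}
\|g\|_I\le\|V_n[f]\|_{L^2}+C\sqrt\eta\,D' .
\end{equation}

\emph{Step 4: averaging.} Let $\pi_t$ be the sum of those $\tau_i$ for which $t+h+i\in I$. By \eqref{eq:g} and $\T(1)=1$,
\[
\widehat f(k)-c=\frac1n\sum_t\pi_t\big(f(t)-c+\varepsilon^0(t)+\varepsilon^1(t)\big)+\big[\mu_n[w](k-h),\ 0\big]\tr .
\]
The weights $\pi_t$ are bounded by $C$ and vanish for $t>k-h$. They agree with the indicator of $I$ except at no more than $2(h+\nu)$ times, all in $(k-n-h-\nu,k]$. By \eqref{eq:mds} and \eqref{eq:sg}, replacing them by that indicator changes the sum by at most $ChD'/n$ in $L^2$.

After this replacement, the terms $f(t)-c$ sum to zero. The terms $\varepsilon^1$ contribute at most $CD'/n$. By orthogonality and \eqref{eq:mds}, the terms $\varepsilon^0$ contribute at most $\kappa\|g\|_I/\sqrt n$. With \eqref{eq:gI},
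\[
\|\widehat f(k)-c\|_{L^2}\le\frac\kappa{\sqrt n}\|V_n[f]\|_{L^2}+C\Big(\sqrt{\frac\eta n}+\frac hn\Big)D'+C\|w\|_* .
\]
For large $n$ we have $h/n\le\sqrt{\eta/n}=h^{1/4}n^{-3/4}$, and $h=O(\log n)$. Substituting the definition of $D'$ gives \eqref{eq:II}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The angle $2\alpha$ between the vectors $[1,M\pm\sigma]\tr$ satisfies $\cot2\alpha=\chi$, so $\cot\alpha=\kappa$. Let $u_1$ be their unit bisector and $u_2$ a unit vector orthogonal to it. Whenever $|E(t)-M|\le\sigma$, we can write
\[
\varphi(t)=\varrho_t(u_1+\beta_tu_2),\qquad\varrho_t>0,\qquad|\beta_t|\le1/\kappa .
\]

(i) The signal $g(t)=u_2-\beta_tu_1$ satisfies $\varphi\tr g=0$, so it is invisible. It has $\|\mu_n[g]\|\ge1$ and $V_n[g]\le1/\kappa$. The claim follows from \eqref{eq:dual}.

(ii) Let $Z$ and $Y_t$, $t\in I$, be independent standard Gaussian variables, independent of $\Xi$. Set $f(t)=Y_tu_1+Zu_2$ on $I$ and $f=0$ elsewhere. For $t\in I$ we have $\Ex\|f(t)-\mu_n[f]\|^2=1-1/n$. Also $\Ex\|\mu_n[f]\|^2=1+1/n$. This gives the stated bounds on $V_n[f]$ and $D$.

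Give the estimator $\Xi$ and all values $\delta(t)$, $t\le k$, which together determine the record. The numbers $\varrho_t,\beta_t$ are determined by $\Xi$ and earlier values of $\delta$. So this is equivalent to observing $\Xi$ and, successively,
\[
o_t=\delta(t)/\varrho_t=Y_t+\beta_tZ,\qquad t\in I .
\]
The posterior density of $Z$ is proportional to $\exp\big(-\frac12Z^2-\frac12\sum_{t\in I}(o_t-\beta_tZ)^2\big)$. Its variance is
\[
\Big(1+\sum_{t\in I}\beta_t^2\Big)^{-1}\ge\frac{\kappa^2}{n+\kappa^2}.
\]
Since $u_2\tr\mu_n[f]=Z$, the mean square error of any estimator is at least this large.
\end{proof}

\section{Case Study: A Channel with Bias and Gain Faults}\label{sec:case}

Consider $y=u+\fa+u\fm$, with $z=[y,u]\tr$ and $E=u$. Here $\T=1$, $t_*=0$ and $r=y-u$. With $\T_0=1$, both filters of \cite{PAWM} reduce to ordinary least squares of $r$ on $1$ and $u$. The following two computations show that least squares itself, and not only the bound \eqref{eq:old}, falls short of the results above.

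\subsection{Inputs with bursts}
Let $n\ge4$ be even. On the window, let $u$ take the values $\pm1$ equally often on $n-2$ samples, and the values $\sqrt n$ and $-\sqrt n$ on the other two. In \eqref{eq:closed} we have $\rho\le2/n$, so $\gamma_n^2\le(n+2)/(n-2)$.

Now take $\fa=0$, and let $\fm$ equal $1$ on the two large samples and $0$ elsewhere. Then $\mu_n[\fm]=2/n$ and $V_n[f]\le\sqrt{2/n}$, while least squares returns $\widehat f_{\rm m}=2n/(3n-2)>2/3$. Its gain is therefore at least $(2/3-2/n)\sqrt{n/2}$. This is unbounded in $n$, whereas the gain of \eqref{eq:filterI} tends to $1$.

\subsection{Closed-loop compensation}
Let $M>0$, $\fm=0$ and $\fa(t)=(-1)^tM$. Suppose the controller cancels the bias, so that $u=-\fa+\sigma\xi$ with independent fair signs $\xi$. Assumption~\ref{as:dither} holds. By the law of large numbers, the least-squares estimate of $\fm$ converges in probability to $-M^2/(M^2+\sigma^2)$ as $n\to\infty$. Adding a dither therefore does not make least squares consistent. By Corollary~\ref{cor:II}, the filter \eqref{eq:filterII} has root-mean-square error at most $(\kappa+o(1))M/\sqrt n$ on the same data.

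\section{Conclusion and future directions}

For the noise-free model of \cite{PAWM}, we found the smallest gain from the windowed standard deviation of two inseparable faults to the error in their windowed average. A weighted regression with finite memory attains it on every record. With a binary dither that the faults cannot anticipate, the optimal root-mean-square gain is $\kappa/\sqrt n$ to leading order, and a recursive filter attains it in closed loop.

Several questions remain open. We do not know whether the remainder in \eqref{eq:II} has the best possible order. Our optimality statements do not cover measurement noise or model uncertainty. It would also be useful to find the sharp dithered constant for several multiplicative faults that share one channel.

\begin{thebibliography}{99}
\bibitem{BCD} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Data assimilation in reduced modeling. arXiv:1506.04770.
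\bibitem{BS} I. Bojinov and N. Shephard. Time series experiments and causal estimands: exact randomization tests and trading. \emph{J. Amer. Statist. Assoc.}, 114, 2019.
\bibitem{CW} E. Y. Chow and A. S. Willsky. Analytical redundancy and the design of robust failure detection systems. \emph{IEEE Trans. Automat. Control}, 29, 1984.
\bibitem{Grid} Distributed multiple fault detection and estimation in DC microgrids with unknown power loads. arXiv:2508.14675, 2025.
\bibitem{GMK} G. de A. Gleizer, P. Mohajerin Esfahani, and T. Keviczky. Active estimation of multiplicative faults in dynamical systems. Preprint, 2025.
\bibitem{GP} A. V. Goldenshluger and B. T. Polyak. Estimation of regression parameters with arbitrary noise. \emph{Math. Methods Statist.}, 2:18--29, 1993.
\bibitem{Gran} O. N. Granichin. Estimating the parameters of linear regression in an arbitrary noise. \emph{Autom. Remote Control}, 63:25--35, 2002.
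\bibitem{HYON} S. Hara, Y. Yamamoto, T. Omata, and M. Nakano. Repetitive control system: a new type servo system for periodic exogenous signals. \emph{IEEE Trans. Automat. Control}, 33, 1988.
\bibitem{HH} C. Hildreth and J. P. Houck. Some estimators for a linear model with random coefficients. \emph{J. Amer. Statist. Assoc.}, 63, 1968.
\bibitem{MPPY} Y. Maday, A. T. Patera, J. D. Penn, and M. Yano. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. \emph{Int. J. Numer. Methods Eng.}, 102, 2015.
\bibitem{NF} M. Nyberg and E. Frisk. Residual generation for fault diagnosis of systems described by linear differential-algebraic equations. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{PAWM} C. van der Ploeg, M. Alirezaei, N. van de Wouw, and P. Mohajerin Esfahani. Multiple faults estimation in dynamical systems: tractable design and performance bounds. \emph{IEEE Trans. Automat. Control}, 67:4916--4923, 2022. Statement numbers refer to arXiv:2011.13730.
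\bibitem{LPV} C. van der Ploeg, E. Silvas, N. van de Wouw, and P. Mohajerin Esfahani. Real-time fault estimation for a class of discrete-time linear parameter-varying systems. arXiv:2104.11789.
\bibitem{Robust} C. van der Ploeg et al. Robust fault estimation with structured uncertainty: scalable algorithms and experimental validation in automated vehicles. \emph{IEEE Trans. Control Syst. Technol.}, 2025.
\bibitem{RRZ} J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
\bibitem{Zhuk} S. Zhuk. Set-membership state estimation framework for uncertain linear differential-algebraic equations. arXiv:0810.3305.
\end{thebibliography}

\end{document}
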